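\documentclass[conference,letterpaper]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\boldsymbol{G}}
\newcommand{\bs}{\boldsymbol}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\lmax}{\lambda_{\ell}^{\max}}

\begin{document}
\title{Minimum-Distance Lower Bounds on the Maximal Achievable Service Rates of Linear Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the largest request rate that a linearly coded storage system with unit-capacity servers can sustain for one data object. Ly and Soljanin bounded this rate from below by counting orthogonal parity checks, and from above through the dual distance. We strengthen the lower bound, over every finite field and for every generator matrix, by using the minimum distance. Our first bound holds at every length, contains theirs, and meets their upper bound for systematic MDS, Hamming, and Golay codes. Our second bound is asymptotic in the length. For binary codes of fixed relative distance $0<\delta<1/2$, it guarantees every object the rate $\max\{2/(1-\sqrt{2\delta}),\,2/(1-2\delta)^2\}-o(1)$, which is optimal up to a factor $O(\log\frac{1}{1-2\delta})$ as $\delta\to1/2$. Neither bound assumes a combinatorial design. Finally, we determine the rate up to $o(1)$ for all systematic encodings of almost all codes of a fixed code rate over a fixed field. For these codes the dual-distance upper bound is asymptotically exact, and the orthogonal-check lower bound is not.
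\end{abstract}

\section{Introduction}
A coded storage system can answer a request for a popular object from many different groups of servers. The \emph{service rate region} (SRR) records which demands can be met in this way without overloading any server~\cite{Aktas}. Its intercept $\lmax$ with the $\ell$-th axis is the heaviest demand that object $\ell$ can receive, and the intercepts together span a simplex of achievable demands.

Ly and Soljanin~\cite{LS} gave bounds on $\lmax$ for all binary linear codes. Their lower bound counts the orthogonal parity checks of majority-logic decoding. Their upper bound involves the dual distance, and systematic codes attain it when the minimum-weight dual codewords support a $2$-design. Yadav, Choudhary, and Bhaintwal~\cite{YCB} extended the upper bound and its attainment to all finite fields and to sets of objects. The same authors derived further lower bounds for codes associated with $t$-designs and difference sets~\cite{CYB}, and Hamming codes are treated in~\cite{CB}.

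All these lower bounds require a special configuration of dual codewords, which a given code need not have. The minimum distance has served in the opposite direction, as an upper bound on the smallest intercept~\cite{KKS,AKRS}. This paper shows that the minimum distance also forces every intercept to be large. The link is again decoding, but the decoder may now be arbitrary: if a message symbol can be decoded from random noise, then a Fourier transform of the channel output law gives a balanced allocation of requests.

The closest classical results bound the covering radius of a code in terms of its dual distance; see Tiet\"av\"ainen~\cite{Tie} and, for refinements, \cite{LL}. In our setting, they supply \emph{one} small recovery set, which carries only unit rate. A service rate bound needs many recovery sets that together load every server lightly. We obtain them with methods from coding bounds and statistical inference, which we credit where they are used.

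Section~II sets up the problem and lists the results. Section~III turns decodability into service allocations. Section~IV proves the two lower bounds. Section~V applies them to systematic codes and treats random codes, and Section~VI concludes.

\section{Problem Statement}
We fix notation, restate the service problem as a zero-sum game, and recall the bounds to be improved.

\subsection{Preliminaries and Notation}
Let $q$ be a prime power, $\theta=1-1/q$, and $[n]=\{1,\dots,n\}$. We write $\bs e_\ell$ for a standard basis vector, $\bs c^j$ for the $j$-th column of $\G$, $d^\perp$ for the dual distance, and $h_q$ for the $q$-ary entropy function. The Hamming weight of $\bs x$ is $|\bs x|$. For a probability vector $v$ on $[n]$, put $v(S)=\sum_{j\in S}v_j$ and $|\bs x|_v=v(\mathrm{Supp}(\bs x))$.

Fix a nontrivial additive character $\chi$ of $\F_q$. The Krawtchouk polynomial $K_i$ of length $n$ has degree $i$ and satisfies
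\begin{equation}\label{eq:kraw}
K_i(|\bs y|)=\sum_{\bs z\in\F_q^n:\,|\bs z|=i}\chi(\bs y\cdot\bs z).
\end{equation}
The functions $\bs y\mapsto K_i(|\bs y|)$ are mutually orthogonal on $\F_q^n$~\cite[Ch.~5]{MS}. For $1\le t\le n$, the zeros of $K_t$ are therefore real and lie in $(0,n)$. We denote the smallest by $\xi_t(n)$. For example, $\xi_1(n)=\theta n$.

We also need the two functions
\begin{align*}
\phi(p)&=2p-p^2/\theta,\\
\gamma(p)&=1-\tfrac1q\bigl(\sqrt{1-p}+\sqrt{(q-1)p}\bigr)^2 .
\end{align*}
The first maps $[0,\theta]$ increasingly onto itself, and its inverse $\phi^{-1}$ is the Johnson radius. If $p=\sin^2\omega$ and $\theta=\sin^2\omega_0$ with $0\le\omega\le\omega_0<\pi/2$, then $\gamma(p)=\sin^2(\omega_0-\omega)$. Thus $\gamma$ is a decreasing involution of $[0,\theta]$.

\subsection{Service Rates of Codes}
Objects $o_1,\dots,o_k$ are encoded by $\G\in\F_q^{k\times n}$, and each of $n$ unit-capacity servers stores one code symbol. A set $R\subseteq[n]$ is a \emph{recovery set} for $o_\ell$ if $\bs e_\ell\in\mathrm{span}\{\bs c^j:j\in R\}$. An \emph{allocation} gives nonnegative rates to recovery sets so that the sets through any one server receive total rate at most $1$. The \emph{maximal achievable rate} $\lmax$ is the largest total rate that an allocation gives to the recovery sets of $o_\ell$. Allowing only minimal recovery sets does not change it.

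Let $\cC$ be the row space of $\G$, and put
\begin{align*}
\cA_\ell&=\{\bs u\G:\bs u\in\F_q^k,\ u_\ell\ne0\},\\
\cB_\ell&=\{\bs y\in\F_q^n:\G\bs y^\top\in\F_q^*\,\bs e_\ell\}.
\end{align*}
The \emph{separation} of $o_\ell$ is $d_\ell=\min_{\bs x\in\cA_\ell}|\bs x|$; see~\cite{DR}. If $\G$ has rank $k$, then $d_\ell$ is at least the minimum distance of $\cC$. Deleting a server lowers $d_\ell$ by at most one. Since deletions may also lower the rank, our proofs through Section~IV assume only that $d_\ell\ge1$.

We call $(\cA,\cB)$ a \emph{dual pair} if
\[
\cA=\cD\setminus\cD_0,\qquad \cB=\cD_0^\perp\setminus\cD^\perp
\]
for linear codes $\cD_0\subset\cD\subseteq\F_q^n$ with $\dim\cD/\cD_0=1$. In that case $(\cB,\cA)$ is a dual pair as well. Taking $\cD=\cC$, and for $\cD_0$ the span of the rows of $\G$ other than the $\ell$-th, shows that $(\cA_\ell,\cB_\ell)$ is a dual pair.

\subsection{Maximal Achievable Individual Service Rates}
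For a probability distribution $\nu$ on $\F_q^n$, we call $\nu(y_j\ne0)$ its \emph{load} on server $j$.

\begin{lemma}\label{lem:game}
With $\nu$ ranging over distributions on $\cB_\ell$ and $v$ over probability vectors on $[n]$,
\[
\frac1{\lmax}=\min_\nu\max_j\nu(y_j\ne0)=\max_v\min_{\bs y\in\cB_\ell}|\bs y|_v .
\]
\end{lemma}
\begin{proof}
The recovery sets are exactly the sets containing the support of a vector in $\cB_\ell$. Hence an allocation of total rate $\lambda$ exists if and only if some distribution on $\cB_\ell$ has all loads at most $1/\lambda$. The second equality is the minimax theorem.
\end{proof}

Let $\cO$ be a smallest recovery set for $o_\ell$, and let $a=|\cO|$. Let $J_\cO$ be the largest number of recovery sets disjoint from $\cO$ and from one another. In the language of majority-logic decoding, it counts parity checks orthogonal on $\cO$. The main theorem of~\cite{LS} states that
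\begin{equation}\label{eq:LS}
1+J_\cO\;\le\;\lmax\;\le\;1+\frac{n-a}{\max\{d^\perp-a,\,a\}} .
\end{equation}
It is proved there for $q=2$. The upper bound for general $q$ is the one-object case of~\cite[Thm.~1]{YCB}.

\subsection{Summary of Contributions}
\begin{enumerate}
\item We prove a lower bound, valid for all linear codes, that contains the lower bound in~\eqref{eq:LS} (Theorem~\ref{thm:finite}). It meets the upper bound for systematic MDS, Hamming, and Golay codes (Section~V-A).
\item For fixed $q$ and long codes of fixed relative distance $\delta<\theta$, we prove a lower bound that tends to infinity as $\delta\to\theta$ (Theorem~\ref{thm:asym}). For binary codes, it is optimal in this limit up to a logarithmic factor (Corollary~\ref{cor:opt}).
\item For fixed $q$ and code rate, we find $\lmax$ up to $o(1)$ for every systematic encoding of almost every code (Theorem~\ref{thm:random}). We do not lower the upper bound in~\eqref{eq:LS}. We show that it is asymptotically exact for these codes.
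\end{enumerate}

\section{Decoding and Service Allocations}
Majority-logic decoding builds a decoder from recovery sets. Here we go the other way. Taking the Fourier transform of the square root of a noise distribution to produce light dual vectors is the idea behind Regev's reduction~\cite{Regev} and decoded quantum interferometry~\cite{DQI}. It is also close to the spectral arguments of~\cite{FT,NS}. The version we need concerns a single message symbol and tracks each server separately.

Functions on $\F_q^n$ carry the standard inner product and the unitary Fourier transform
\[
\hat f(\bs y)=q^{-n/2}\sum_{\bs z}f(\bs z)\chi(\bs y\cdot\bs z).
\]
For a subspace $V$, the averaging operator
\[
\Pi_Vf(\bs z)=|V|^{-1}\sum_{\bs x\in V}f(\bs z+\bs x)
\]
multiplies $\hat f$ by the indicator of $V^\perp$. We write $\Pi_j$ for averaging over coordinate $j$. It multiplies $\hat f$ by the indicator of $\{y_j=0\}$.

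Let $(\cA,\cB)$ be a dual pair, and let $u:\cD\to\F_q$ be linear with kernel $\cD_0$. Send a uniform codeword $X\in\cD$ through a channel that adds independent noise with law $\mu$. Let $P_b$ be the law of the output given $u(X)=b$, and put $f_b=\sqrt{P_b}$. Define
\begin{gather*}
F=\frac1q\sum_{b\ne0}\langle f_0,f_b\rangle,\qquad
F_j=\frac1q\sum_{b\ne0}\langle f_0,\Pi_jf_b\rangle,\\
\gamma_j=1-\langle\sqrt\mu,\Pi_j\sqrt\mu\rangle .
\end{gather*}
The numbers $F$ and $F_j$ measure how easily different values of $u(X)$ are confused, while $\gamma_j$ depends only on the noise.

\begin{lemma}\label{lem:fourier}
The probability distribution $\nu=|\hat f_0|^2$ satisfies $\nu(\cB)=\theta-F$ and, for every $j\in[n]$,
\[
\nu(\bs y\in\cB,\ y_j\ne0)\le\theta\gamma_j+F_j-F .
\]
\end{lemma}
\begin{proof}
The unit vector $f_0$ is invariant under translation by $\cD_0$, so $\nu$ is supported on $\cD_0^\perp=\cD^\perp\cup\cB$. Also $\Pi_\cD f_0=\frac1q\sum_bf_b$. Parseval's identity gives
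\[
\nu(\cB)=1-\langle f_0,\Pi_\cD f_0\rangle=\theta-F
\]
and
\begin{align*}
\nu(\bs y\in\cB,\ y_j=0)&=\langle f_0,\Pi_jf_0\rangle-\langle f_0,\Pi_j\Pi_\cD f_0\rangle\\
&=\theta\langle f_0,\Pi_jf_0\rangle-F_j .
\end{align*}
Since $P_0=\Pi_{\cD_0}\mu$, the Cauchy--Schwarz inequality gives, for all $\bs z$ and $\bs h$,
\[
f_0(\bs z)f_0(\bs z+\bs h)\ge\frac1{|\cD_0|}\sum_{\bs x\in\cD_0}\!\sqrt{\mu(\bs z+\bs x)\mu(\bs z+\bs x+\bs h)} .
\]
Sum over $\bs z$ and average over the $q$ vectors $\bs h$ with support in $\{j\}$. This yields $\langle f_0,\Pi_jf_0\rangle\ge1-\gamma_j$, and the claim follows by subtraction.
\end{proof}

\noindent\textit{Example.} Take a systematic $[15,11,3]$ Hamming code and delete the server holding $o_\ell$. The separation is now at least $2$, so zero noise gives $F=F_j=0$ and $\gamma_j=1/2$. Conditioned on $\cB_\ell$, the distribution $\nu$ is uniform on eight vectors and has loads at most $1/2$. Together with the deleted server, it yields the rate-$3$ allocation of~\cite{LS}. A larger distance lets us use more noise, which reduces the loads.

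\section{Minimum Distance and SRR's Axis Intercept Points}
\subsection{A Bound for Every Length}
We first use noise confined to a Hamming ball. For $1\le d\le n$, let
\[
L_q(n,d)=\max\Bigl\{\frac{n}{n-d+1},\ \max_{1\le t\le d/2}\frac{n}{\xi_t(n-d+2t)}\Bigr\},
\]
where the inner maximum is omitted if $d=1$. For $d\le0$, let $L_q(n,d)=0$. Krawtchouk zeros enter here for the same reason as in Tiet\"av\"ainen's covering radius bound~\cite{Tie}.

\begin{theorem}\label{thm:finite}
Consider a storage system encoded by $\G\in\F_q^{k\times n}$, and let $d\le d_\ell$ be an integer, for example the minimum distance when $\G$ has rank $k$. If $o_\ell$ has $s\ge0$ pairwise disjoint recovery sets occupying $N$ servers in total, then
\[
\lmax\;\ge\;s+L_q(n-N,\,d-N).
\]
\end{theorem}

The choice $s=1+J_\cO$ implies the lower bound in~\eqref{eq:LS}. The choices $s=0$ and $s=1$ give $L_q(n,d)$ and $1+L_q(n-a,d-a)$, which depend on numerical parameters only.

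\begin{proof}
\textbf{Step 1: If $d_\ell\ge2t\ge2$, some distribution on $\cB_\ell$ has all loads at most $\xi_t(n)/n$.}

Write $\xi=\xi_t(n)$ and expand
\[
P(x)=\frac{K_t(x)}{x-\xi}=\sum_{i<t}c_iK_i(x).
\]
Let $\psi(\bs z)=c_{|\bs z|}$ if $|\bs z|<t$, and $\psi(\bs z)=0$ otherwise. By~\eqref{eq:kraw}, $\hat\psi(\bs y)=q^{-n/2}P(|\bs y|)$. Since $K_t$ is orthogonal to $P$, we have $\sum_{\bs y}(|\bs y|-\xi)P(|\bs y|)^2=0$. Hence
\[
\sum_{j=1}^n\langle\psi,\psi-\Pi_j\psi\rangle=\sum_{\bs y}|\bs y|\,\hat\psi(\bs y)^2=\xi\|\psi\|^2 .
\]
By symmetry, the $n$ summands on the left are equal. Take $\mu=\psi^2/\|\psi\|^2$. Replacing $\psi$ by its absolute value cannot decrease $\langle\psi,\Pi_j\psi\rangle$, so $\gamma_j\le\xi/n$ for all $j$.

Apply Lemma~\ref{lem:fourier} to $(\cA_\ell,\cB_\ell)$. The function $f_0$ is supported within distance $t-1$ of $\cD_0$. For $b\ne0$, both $f_b$ and $\Pi_jf_b$ are supported within distance $t$ of $\cA_\ell$. The distance between $\cD_0$ and $\cA_\ell$ is $d_\ell\ge2t$, so $F=F_j=0$. Thus $\nu$ conditioned on $\cB_\ell$ has all loads at most $\xi/n$.

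\smallskip
\textbf{Step 2: The case $s=0$.}

We may assume $d\ge1$. For $1\le t\le d/2$, keep a uniformly random set of $n'=n-d+2t$ servers. The kept system has separation at least $2t$, so Step~1 applies to it. After averaging over the kept set, every load is at most
\[
\frac{n'}{n}\cdot\frac{\xi_t(n')}{n'}=\frac{\xi_t(n')}{n}.
\]
Similarly, any $n-d+1$ servers have separation at least $1$ and so form a recovery set. A uniformly random such set gives loads at most $(n-d+1)/n$. Lemma~\ref{lem:game} now gives $\lmax\ge L_q(n,d)$.

\smallskip
\textbf{Step 3: The general case.}

Give rate $1$ to each of the $s$ disjoint sets. If $d>N$, apply Step~2 to the other $n-N$ servers, whose separation is at least $d-N$.
\end{proof}

\subsection{A Bound for Long Codes}
For binary codes with $d\approx\delta n$, the known asymptotics of Krawtchouk zeros~\cite{MRRW} show that the term $t=\lfloor d/2\rfloor$ of $L_2(n,d)$ tends to $2/(1-\sqrt{\delta(2-\delta)})$. This stays below $15$ for all $\delta<1/2$. The next bound is larger for every $0<\delta<1/2$ and is unbounded.

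\begin{theorem}\label{thm:asym}
Fix $q$, $0<\delta<\theta$, and $\varepsilon>0$, and let
\[
\Lambda_q(\delta)=\max\Bigl\{\frac1{\gamma(\phi^{-1}(\delta))},\ \frac1{\phi(\gamma(\delta))}\Bigr\}.
\]
There is $n_0=n_0(q,\delta,\varepsilon)$ such that, for $n\ge n_0$, every $\G\in\F_q^{k\times n}$ and every object with $d_\ell\ge\delta n$ satisfy
\[
\lmax\ge\Lambda_q(\delta)-\varepsilon .
\]
If the object also has a recovery set of size one, then $\lmax\ge1+\Lambda_q(\delta)-\varepsilon$. For binary codes,
\[
\Lambda_2(\delta)=\max\Bigl\{\frac{2}{1-\sqrt{2\delta}},\ \frac{2}{(1-2\delta)^2}\Bigr\}.
\]
\end{theorem}

For instance, relative distance $1/4$ guarantees rate $8-o(1)$ to every object of a binary code, whatever the generator matrix.

The proof raises the noise level to the Johnson radius, and it uses the dual pair in both orders. Codes are known to be decodable from random errors up to that radius~\cite{PSW,KH}. We need such a statement for one symbol and an arbitrarily weighted metric, with no assumption on the distance of $\cD_0$. To get it, we compare samples from the posterior distribution, as Alrabiah and Guruswami~\cite{AG} do for rate bounds. We also reveal a few random code symbols, which is the pinning technique of~\cite{Mon,RT}.

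\begin{lemma}\label{lem:two}
Let $(\cA,\cB)$ be a dual pair, let $v,w$ be probability vectors on $[n]$, and let $0<p\le\theta$ and $g>0$. Suppose that $|\bs x|_w\ge\phi(p)+g$ for all $\bs x\in\cA$. Then, for every integer $m\ge1$,
\[
\min_{\bs y\in\cB}|\bs y|_v\le\gamma(p)+2m\sum_jv_jw_j+\frac1g\sqrt{\frac{1+2\ln q}{pm}} .
\]
\end{lemma}

\begin{proof}
Let $X$ be uniform on $\cD$ and $U=u(X)$, as in Section~III. Let $\mu_p$ give mass $1-p$ to $0$ and mass $p/(q-1)$ to each other element of $\F_q$. For $S\subseteq[n]$, let $\mu^S$ be the law of noise that vanishes on $S$ and has independent $\mu_p$-distributed entries elsewhere. With $Y^S$ the corresponding channel output, put
\[
e(S)=\E\Bigl[1-\sum_b\Pr(U=b\mid Y^S)^2\Bigr].
\]

\textbf{Step 1: There is a random set $S$ with}
\begin{equation}\label{eq:pin}
\E\,v(S)\le2m\sum_jv_jw_j,\qquad \E\,e(S)\le\frac{1+2\ln q}{g^2m}.
\end{equation}

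Let $S_0=\{j:w_j>1/m\}$, $Y=Y^{S_0}$, and $W=|Y-X|_w$. Then
\begin{equation}\label{eq:W}
\E W\le p,\qquad \mathrm{Var}\,W\le\frac14\sum_{j\notin S_0}w_j^2\le\frac1{4m}.
\end{equation}
Draw $i_1,\dots,i_m$ from $w$, independently of each other and of $(X,Y)$. For $0\le r\le m$, set
\[
S_r=S_0\cup\{i_1,\dots,i_r\},\quad Z_r=(Y,i_1,X_{i_1},\dots,i_r,X_{i_r}).
\]
Since $v(S_0)\le m\sum_jv_jw_j$ and $\E v_{i_1}=\sum_jv_jw_j$, each $S_r$ satisfies the first inequality in~\eqref{eq:pin}.

Let $\pi_b=\Pr(U=b\mid Z_r)$. Given the indices, $Z_r$ amounts to the output $Y^{S_r}$ together with the noise values on $S_r$, and these values are independent of $(X,Y^{S_r})$. Therefore
\[
e_r:=\E\,e(S_r)=\E\sum_b\pi_b(1-\pi_b)=\E[1-\pi_U].
\]

Fix a value of $Z_r$, and consider only those $b$ with $\pi_b>0$. Let $Q^b_j$ be the law of $X_j$ given $Z_r$ and $U=b$. Write $Q^b=(Q^b_j)_{j\in[n]}$ and $\bar Q=\sum_b\pi_bQ^b$, and use the inner product
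\[
\langle Q,Q'\rangle_w=\sum_jw_j\sum_{z\in\F_q}Q_j(z)Q'_j(z).
\]
The number $1-\langle Q^b,Q^c\rangle_w$ is the expected value of $|X'-X''|_w$ for independent posterior samples $X',X''$ conditioned on $U=b$ and $U=c$, respectively. If $b\ne c$, then $X'-X''\in\cA$, so
\begin{equation}\label{eq:cross}
\langle Q^b,Q^c\rangle_w\le1-\phi(p)-g .
\end{equation}
A probability vector on $\F_q$ with an entry $1-x$ has squared norm at least $(1-x)^2+x^2/(q-1)=1-\phi(x)$. By concavity, $\phi(x)\le\phi(p)+\phi'(p)(x-p)$ for all real $x$. Take $x=1-Q^b_j(Y_j)$ and average with weights $w_j$. Writing $W_b=\E[W\mid Z_r,U=b]$, we obtain
\begin{equation}\label{eq:norm}
\|Q^b\|_w^2\ge1-\phi(p)-\phi'(p)(W_b-p).
\end{equation}
By~\eqref{eq:cross} and~\eqref{eq:norm},
\begin{align*}
V_r&:=\sum_b\pi_b\|Q^b-\bar Q\|_w^2\\
&=\sum_{b\ne c}\pi_b\pi_c\bigl(\|Q^b\|_w^2-\langle Q^b,Q^c\rangle_w\bigr)\\
&\ge\sum_b\pi_b(1-\pi_b)\bigl(g-\phi'(p)(W_b-p)\bigr).
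\end{align*}
Now average over $Z_r$. By~\eqref{eq:W} and Cauchy--Schwarz,
\begin{align*}
\E\sum_b\pi_b(1-\pi_b)(W_b-p)&=\E[(1-\pi_U)(W-p)]\\
&\le\E[(1-\pi_U)(W-\E W)]\\
&\le\sqrt{e_r/(4m)} .
\end{align*}
As $0\le\phi'(p)\le2$, it follows that
\begin{equation}\label{eq:Vlow}
\E V_r\ge ge_r-\sqrt{\frac{e_r}{m}}\ge\frac{g}{2}\,e_r-\frac1{2gm}.
\end{equation}

For an upper bound on $\E V_r$, we measure information in nats. Probability vectors $Q,Q'$ on $\F_q$ satisfy
\[
\|Q-Q'\|_2^2\le\tfrac12\|Q-Q'\|_1^2\le D(Q\|Q')
\]
by Pinsker's inequality. Hence
\[
\E V_r\le\sum_jw_jI(U;X_j\mid Z_r)=H(U|Z_r)-H(U|Z_{r+1}).
\]
The right-hand sides for $0\le r<m$ sum to at most $\ln q$, so $\E V_r\le(\ln q)/m$ for some $r$. For this $r$, \eqref{eq:Vlow} and $g\le1$ show that $S=S_r$ satisfies~\eqref{eq:pin}.

\smallskip
\textbf{Step 2: Every set $S\subseteq[n]$ satisfies}
\begin{equation}\label{eq:fixedS}
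\beta:=\min_{\bs y\in\cB}|\bs y|_v\le\gamma(p)+v(S)+\sqrt{e(S)/p}.
\end{equation}

Apply Lemma~\ref{lem:fourier} with $\mu=\mu^S$, and now let $\pi_b=\Pr(U=b\mid Y^S)$. Translation by a codeword gives $\langle f_b,f_c\rangle=\langle f_0,f_{c-b}\rangle$. By Bayes' rule and Cauchy--Schwarz,
\[
q^2F=\sum_{b\ne c}\langle f_b,f_c\rangle=q\,\E\sum_{b\ne c}\sqrt{\pi_b\pi_c}\le q\sqrt{q(q-1)e(S)} .
\]
Thus $F\le\sqrt{\theta e(S)}$.

Let $j\notin S$. Then $\gamma_j=\gamma(p)$. Every value of $\mu_p$ is at least $p/(q-1)$, so $\Pi_j\mu\le(\theta/p)\mu$ pointwise, and hence $\Pi_jP_b\le(\theta/p)P_b$. By Jensen's inequality,
\[
\Pi_jf_b\le\sqrt{\Pi_jP_b}\le\sqrt{\theta/p}\,f_b ,
\]
so $F_j\le\sqrt{\theta/p}\,F$. For $j\in S$, we use only $\nu(\cB)\le\theta$. Lemma~\ref{lem:fourier} gives
\begin{align*}
\beta(\theta-F)&\le\sum_jv_j\,\nu(\bs y\in\cB,\ y_j\ne0)\\
&\le\theta v(S)+\theta\gamma(p)+\bigl(\sqrt{\theta/p}-1\bigr)F .
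\end{align*}
Since $\beta\le1$ and $F\le\sqrt{\theta e(S)}$, this implies~\eqref{eq:fixedS}.

Finally, average~\eqref{eq:fixedS} over the set $S$ from Step~1 and use $\E\sqrt{e(S)}\le\sqrt{\E\,e(S)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:asym}]
By Lemma~\ref{lem:game}, there is a probability vector $v^*$ with $\min_{\bs y\in\cB_\ell}|\bs y|_{v^*}=1/\lmax$. We apply Lemma~\ref{lem:two} twice, with $m=\lceil\sqrt n\rceil$. Each time, one of $v,w$ is $v^*$ and the other is uniform, so $\sum_jv_jw_j=1/n$ whatever $v^*$ is. For fixed $p$ and $g$, both error terms therefore tend to zero uniformly in $\G$.

First fix $0<p<\phi^{-1}(\delta)$ and put $g=\delta-\phi(p)$. The lemma for $(\cA_\ell,\cB_\ell)$, with $w$ uniform and $v=v^*$, gives
\[
1/\lmax\le\gamma(p)+o(1).
\]
Taking $p$ close to $\phi^{-1}(\delta)$ yields the first term of $\Lambda_q(\delta)$.

Next fix $\gamma(\delta)<p<\theta$, so that $\gamma(p)<\delta$, and fix $g>0$. Suppose that $1/\lmax\ge\phi(p)+g$. The lemma for the reversed pair $(\cB_\ell,\cA_\ell)$, with $w=v^*$ and $v$ uniform, gives
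\[
\delta\le d_\ell/n\le\gamma(p)+o(1),
\]
which is false for large $n$. Hence $1/\lmax<\phi(p)+g$. Taking $p$ close to $\gamma(\delta)$ and $g$ small yields the second term.

If one server recovers $o_\ell$, give it rate $1$ and delete it. For any fixed $\delta'<\delta$ and large $n$, the remaining system has separation at least $\delta'(n-1)$. The second claim now follows from the first and the continuity of $\Lambda_q$.

For $q=2$, we have $\phi(p)=2p(1-p)$ and $\gamma(p)=\frac12-\sqrt{p(1-p)}$. Thus $\gamma(\phi^{-1}(\delta))=\frac12-\sqrt{\delta/2}$ and $\phi(\gamma(\delta))=\frac12(1-2\delta)^2$.
\end{proof}

\section{Application to Systematic Codes and Random Codes}
\subsection{Bounds for Systematic Codes}
Taking $s=N=1$ in Theorem~\ref{thm:finite} and $a=1$ in~\eqref{eq:LS} confines $\lmax$ to an interval determined by the code parameters.

\begin{corollary}\label{cor:sys}
For a systematic generator matrix of an $[n,k,d]_q$ code with $d,d^\perp\ge2$, and for every $\ell\in[k]$,
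\[
1+L_q(n-1,d-1)\;\le\;\lmax\;\le\;1+\frac{n-1}{d^\perp-1}.
\]
\end{corollary}

The two sides coincide whenever one of the denominators in $L_q(n-1,d-1)$ equals $d^\perp-1$. Table~\ref{tab:tight} lists such cases. It uses the zeros $7,11,15$ of the binary polynomial $K_3$ of length $22$, and the zeros $5,8$ of the ternary polynomial $K_2$ of length $10$.

These rates also follow from the design criteria of~\cite{LS,YCB}. Their role here is to show that Theorem~\ref{thm:finite} is sharp. Several are not integers, so the bound $1+J_\cO$ cannot reach them.

\begin{table}[t]
\caption{Systematic codes for which Corollary~\ref{cor:sys} is exact}
\label{tab:tight}
\centering
\footnotesize
\setlength{\tabcolsep}{3pt}
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{lll}
\hline
Code & Denominator & $\lmax$\\
\hline
MDS, $n>k$ & $n-d+1=k$ & $1+\frac{n-1}{k}$\\
$q$-ary Hamming & $\xi_1(n-1)=\theta(n-1)$ & $1+\frac{q}{q-1}$\\
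Ext.\ binary Hamming & $\xi_1(n-2)=\frac n2-1$ & $3+\frac{2}{n-2}$\\
Golay $[23,12,7]_2$ & $\xi_3(22)=7$ & $29/7$\\
Golay $[24,12,8]_2$ & $\xi_3(22)=7$ & $30/7$\\
Golay $[11,6,5]_3$ & $\xi_2(10)=5$ & $3$\\
Golay $[12,6,6]_3$ & $\xi_2(10)=5$ & $16/5$\\
\hline
\end{tabular}
\end{table}

\begin{remark}
For $q=2$, we have $\xi_2(n)=(n-\sqrt n)/2$. Hence every systematic binary code of distance at least $5$ has $\lmax>3+2/\sqrt n$. If also $d^\perp\ge n/2-O(\sqrt n)$, then
\[
\lmax=3+\Theta(n^{-1/2}),
\]
whereas $1+J_\cO\le3$ for large $n$. By the Carlitz--Uchiyama bound~\cite[Ch.~9]{MS}, primitive narrow-sense BCH codes of fixed designed distance at least $5$ satisfy both conditions. They still do after shortening in any $O(\sqrt n)$ positions, which need not preserve any design.
\end{remark}

\subsection{Application to Random Codes}
We now determine where $\lmax$ typically lies in the interval~\eqref{eq:LS}. Part~(i) below is a load-balanced analogue of Blinovskii's theorem that almost all linear codes meet the sphere-covering bound~\cite{Bli}. Its proof borrows from covering codes the idea of reserving a few columns for exceptional syndromes.

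\begin{theorem}\label{thm:random}
Fix $q$, $0<\rho<1$, and $\varepsilon>0$. Let $k=\lfloor\rho n\rfloor$, let $\alpha\in(0,\theta)$ satisfy $h_q(\alpha)=\rho$, and let $J^*$ be the largest integer $J$ with $1+J(q-1)\ge q^{\rho J}$. With probability tending to $1$ as $n\to\infty$, a uniformly random $[n,k]_q$ code has the following properties, simultaneously for all its generator matrices and all $\ell\in[k]$.
\begin{enumerate}
\item[(i)] $\lmax\ge1/\alpha-\varepsilon$.
\item[(ii)] If $o_\ell$ has a recovery set $\cO$ of size one, then
\[
1+\frac1\alpha-\varepsilon\le\lmax\le1+\frac{n-1}{d^\perp-1}\le1+\frac1\alpha+\varepsilon,
\]
whereas $J_\cO\le J^*<1/\alpha$.
\end{enumerate}
Conversely, for large $n$, every $[n,k]_q$ code has a generator matrix with $\lambda_1^{\max}\le1/\alpha+\varepsilon$.
\end{theorem}

\begin{proof}
Let $\G$ be a uniform $k\times n$ matrix. It has rank $k$ with probability $1-o(1)$, and its row space is then uniform. Every generator matrix of that code has the form $\bs M\G$ with $\bs M$ invertible. Under $\bs M\G$, the recovery sets of $o_\ell$ are the sets containing the support of a solution of $\G\bs y^\top=\bs M^{-1}\bs e_\ell$. Fix a small $\eta>0$ and put $p=\alpha+\eta<\theta$.

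\smallskip
\textbf{Step 1: Balanced solutions for all syndromes.}

Fix $j_0\in[n]$. We show that, with probability $1-e^{-\Omega(n)}$, every $\bs s\in\F_q^k$ admits a distribution on the solutions of $\G\bs y^\top=\bs s$ with load $0$ on $j_0$ and all loads at most $p+\eta$.

Reserve a set $T$ of $\lfloor\sqrt n\rfloor$ columns other than $j_0$. Let $\G_1$ consist of the $n_1$ columns outside $T\cup\{j_0\}$. For $\bs s\ne\bs0$, let $N(\bs s)$ count the solutions of $\G_1\bs y^\top=\bs s$ of weight $\lfloor pn_1\rfloor$, and let $N_j(\bs s)$ count those with $y_j\ne0$. Then
\[
\E N(\bs s)=q^{(h_q(p)-\rho+o(1))n},\quad
\E N_j(\bs s)=\frac{\lfloor pn_1\rfloor}{n_1}\,\E N(\bs s),
\]
and both means are exponentially large. For two distinct nonzero vectors, the events of being a solution are mutually exclusive if the vectors are proportional, and independent otherwise. So each count has variance at most its mean.

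Call $\bs s$ \emph{good} if $\bs s\ne\bs0$, $N(\bs s)>0$, and $N_j(\bs s)\le(p+\eta)N(\bs s)$ for all $j$. Call it \emph{bad} otherwise. By Chebyshev's inequality and a union bound over $j$, the expected fraction of bad vectors is at most $q^{-2cn}$, for some constant $c>0$ and all large $n$. By Markov's inequality, this fraction is at most $q^{-cn}$ except with probability at most $q^{-cn}$.

Fix such a $\G_1$ and let $b=\lceil2/c\rceil$. For each $\bs s$, the vectors $\bs s-\bs c^i$ with $i\in T$ are independent and uniform. The probability that at least $b$ of them are bad is at most $n^bq^{-2n}$. Hence, except with probability at most $n^bq^{-n}$, fewer than $b$ are bad for every $\bs s$.

Given $\bs s$, pick $i\in T$ uniformly among the indices with $\bs s-\bs c^i$ good. Then pick uniformly one of the solutions counted by $N(\bs s-\bs c^i)$, and extend it by a $1$ in position $i$ and zeros elsewhere. The result solves $\G\bs y^\top=\bs s$. The loads are at most $p+\eta$ on the columns of $\G_1$, at most $1/(|T|-b)=o(1)$ on $T$, and $0$ on $j_0$.

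\smallskip
\textbf{Step 2: The service rates.}

With probability $1-o(1)$, Step~1 holds for all $j_0$ at once. Lemma~\ref{lem:game} then gives $\lmax\ge1/(\alpha+2\eta)$. If $\cO=\{j_0\}$ is a recovery set, this server adds one more unit of rate.

At most $q^{h_q(\alpha-\eta)n}=o(q^k)$ vectors have weight at most $(\alpha-\eta)n$, and each nonzero one lies in $\cC^\perp$ with probability $q^{-k}$. Thus $d^\perp>(\alpha-\eta)n$ with probability $1-o(1)$. Together with~\eqref{eq:LS}, this proves the bounds on $\lmax$ in (i) and (ii) when $\eta$ is small.

\smallskip
\textbf{Step 3: Orthogonal checks.}

If $\cO=\{j\}$ and $J_\cO\ge J$, there are $J$ nonzero vectors $\bs y_i$, with disjoint supports avoiding $j$, such that $\G\bs y_i^\top=\bs c^j$. The expected number of such configurations is at most
\[
n\,(1+J(q-1))^n\,q^{-kJ},
\]
which tends to zero for $J=J^*+1$.

It remains to check $J^*<1/\alpha$. This is clear if $J^*=1$. If $J=J^*\ge2$, then
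\begin{align*}
q^{Jh_q(1/J)}&=(q-1)J\Bigl(\frac{J}{J-1}\Bigr)^{J-1}\\
&\ge2(q-1)J>1+J(q-1)\ge q^{\rho J}.
\end{align*}
So $h_q(1/J)>\rho$, and since $1/J\le\theta$, we get $1/J>\alpha$.

\smallskip
\textbf{Step 4: The converse.}

Let $\G$ generate an arbitrary $[n,k]_q$ code. By the count in Step~2, some $\bs s\ne\bs0$ is not of the form $\G\bs y^\top$ with $|\bs y|\le(\alpha-\eta)n$. Choose an invertible $\bs M$ with $\bs M\bs s=\bs e_1$. Lemma~\ref{lem:game} for $\bs M\G$, with $v$ uniform, gives $\lambda_1^{\max}\le1/(\alpha-\eta)$.
\end{proof}

\noindent\textit{Example.} Almost all long binary codes of rate $0.8$ have relative distance at least $0.031$. Here $J^*=1$, so under systematic encoding the lower bound in~\eqref{eq:LS} is at most $2$. Theorem~\ref{thm:asym} gives more than $3.66$ from the distance alone, and Theorem~\ref{thm:random} gives the limiting value $1+1/\alpha\approx5.1$.

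\smallskip
The converse also limits how far Theorem~\ref{thm:asym} can be improved. Let $\Lambda_q^*(\delta)$ be the limit inferior, as $n\to\infty$, of the least value of $\lmax$ over all objects and generator matrices of $q$-ary codes with length $n$ and minimum distance at least $\delta n$.

\begin{corollary}\label{cor:opt}
For $0<\delta<\theta$,
\[
\Lambda_q(\delta)\le\Lambda_q^*(\delta)\le\frac1{h_q^{-1}(1-h_q(\delta))}.
\]
In particular, as $\tau\to0^+$,
\[
\frac1{2\tau^2}\le\Lambda_2^*\Bigl(\frac12-\tau\Bigr)\le(1+o(1))\frac{\ln(1/\tau)}{\tau^2}.
\]
\end{corollary}
\begin{proof}
The lower bounds come from Theorem~\ref{thm:asym}. By the Gilbert--Varshamov bound, long linear codes of relative distance at least $\delta$ exist at every rate $\rho<1-h_q(\delta)$. Apply the converse in Theorem~\ref{thm:random} to them. For the last estimate, use $1-h_2(\frac12-\tau)\sim2\tau^2/\ln2$ and $h_2(x)\sim x\log_2(1/x)$ as $\tau,x\to0$.
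\end{proof}

\begin{remark}
We do not close this logarithmic gap. By the converse in Theorem~\ref{thm:random}, a lower bound growing faster than $\tau^{-2}$ would force binary linear codes of relative distance $\frac12-\tau$ to have asymptotic rate $o(\tau^2\log(1/\tau))$. That would improve the order of magnitude of the linear programming bound of~\cite{MRRW} for these codes.
\end{remark}

\section{Conclusion}
The minimum distance of a linear code guarantees a service rate to every object, with no assumption on orthogonal checks or designs. Our finite-length bound contains the lower bound of Ly and Soljanin and is exact for systematic MDS, Hamming, and Golay codes. For long binary codes of relative distance close to $1/2$, our asymptotic bound is optimal up to a logarithmic factor. For systematic encodings of almost all codes of a fixed rate, the dual-distance bound gives the service rate up to $o(1)$. The exact value of $\Lambda_q^*(\delta)$ remains open, as does the efficient construction of the allocations.

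\end{document}
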